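# Exact Posterior Contraction Exponents for Heterogeneous Treatment Effects in a Partially Linear Gaussian Process Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional average treatment effect (CATE) is often smoother than the baseline outcome, and a good method should benefit from this. Horii proposed a partially linear model with independent Gaussian process priors on these two functions and proved that its posterior is consistent. This paper determines how fast the posterior of the CATE contracts. Let the propensity score, the baseline and the CATE have Hölder smoothness $\alpha$, $\beta$ and $\gamma$ in dimension $d$. For Gaussian kernels with random scales and a class of fixed hyperpriors, the rate is $n^{-\rho_1}$ up to logarithmic factors, where
$$\rho_1=\min\left\{\frac{\gamma}{2\gamma+d},\ \frac{\alpha+\beta}{2\beta+d},\ \frac{2\beta}{2\beta+d}\right\}.$$
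We prove both the upper and the lower bound, with no self-similarity condition and no smoothness of the covariate density. We also show that averaging the baseline kernel over scales raises the exponent to $\min\{\gamma/(2\gamma+d),(\alpha+\beta)/d\}$, and that no centered Gaussian baseline prior of bounded variance does better.

## I. Introduction

Deciding whom to treat requires knowing how the effect of a treatment varies between individuals. The conditional average treatment effect (CATE) describes this variation. In an observational study it has to be separated from the baseline dependence of the outcome on the covariates, which may be far more irregular than the effect itself.

Horii [1] represents the CATE and the baseline by independent Gaussian processes in a partially linear model. The main theorem of [1], extended by Horii and Chikahara [2], says that the posterior of the joint density of the data is consistent in $L_1$. It requires both true functions to lie in the reproducing kernel Hilbert space (RKHS) of the kernel. The rate of convergence and its dependence on the function classes are posed in [1] as an open problem.

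General contraction theory treats the two functions together, so it gives the rate of the rougher one. It cannot tell whether a separate prior for the CATE brings any gain. We analyze the marginal posterior of the CATE directly and obtain three results.

1. We find the exact contraction exponent of the hierarchical posterior. The posterior adapts to the smoothness of the propensity score, although the model does not contain it. The rate can be polynomially faster than that of the baseline, and it can equal the oracle rate, that is, the minimax rate when the baseline is known.
2. The first result asks that the scale of the CATE have a logarithmically lighter prior tail than that of the baseline. We show that the whole gain is lost if the two tails are exchanged.
3. We give a fixed baseline kernel whose exponent is the best possible among centered Gaussian baseline priors of bounded variance.

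Sections II and III set up the causal problem and the model, and Section IV describes the posterior. Section V states the theorems, Section VI compares them with earlier work, and Section VII concludes. The proofs are in the appendices.

## II. Potential Outcomes Model and Treatment Effects

An individual has covariates $X\in\mathcal X=[0,1]^d$, a treatment $T\in\{0,1\}$ and potential outcomes $Y^{(0)},Y^{(1)}$. The data $D_n$ are $n$ independent copies of $(X,T,Y)$ with $Y=Y^{(T)}$. The propensity score is $\pi(x)=\Pr(T=1\mid X=x)$.

Suppose that $0<\pi<1$ and that $T$ is independent of the potential outcomes given $X$. Then the CATE is identified as
$$\theta_0(x)=\mathrm E[Y^{(1)}-Y^{(0)}\mid X=x]=\mathrm E[Y\mid X=x,T=1]-f_0(x),$$
where $f_0(x)=\mathrm E[Y\mid X=x,T=0]$ is the baseline.

## III. Partially Linear Model

The model of [1] is
$$Y_i=\theta(X_i)T_i+f(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,s^{-1}),\tag{1}$$
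with errors independent of $(X_i,T_i)$. Given the hyperparameters, $\theta$ and $f$ are independent centered Gaussian processes with covariances
$$C_j(x,x')=\tau_j^{-1}\exp\{-\lambda_j^2\|x-x'\|^2\},\qquad j\in\{\theta,f\}.\tag{2}$$
In the *hierarchical prior*, both scales $\lambda_\theta$ and $\lambda_f$ are random. In the *averaged prior*, $\theta$ is treated in the same way, while $f$ has covariance
$$C_f(x,x')=\tau_f^{-1}\sum_{k\ge1}k^{-4}\exp\{-4^k\|x-x'\|^2\}.\tag{3}$$
We write $\eta$ for the collection of all hyperparameters, including $s$.

## IV. Derivation of Posterior Distribution

We identify a function with the vector of its values at $X_1,\dots,X_n$, and take products of vectors coordinatewise. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. The outcome vector is $y$, and $T$ denotes both the treatment vector and its diagonal matrix.

Let $H_\theta,H_f$ be the RKHSs of $sC_\theta,sC_f$, and let $\Phi,\Psi$ be the corresponding Gram matrices. Put
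$$\Sigma=I+T\Phi T+\Psi,\qquad W=(I+\Psi)^{-1},\qquad |z|_W^2=\langle z,Wz\rangle .$$
In the model, $y\sim\mathcal N(0,s^{-1}\Sigma)$ given $\eta$ and the design. For fixed $s$, the marginal likelihood is therefore proportional to $(\det\Sigma)^{-1/2}e^{-sF(\eta)/2}$, where
$$\begin{aligned}F(\eta)=\langle y,\Sigma^{-1}y\rangle&=\min_{\theta,f}\big\{|y-T\theta-f|^2+\|\theta\|_{H_\theta}^2+\|f\|_{H_f}^2\big\}\\&=\min_\theta\big\{|y-T\theta|_W^2+\|\theta\|_{H_\theta}^2\big\}.\end{aligned}\tag{4}$$
Given $\eta$, the posterior is Gaussian, and its mean is the minimizer $(\hat\theta,\hat f)$ in (4). The residual $r=y-T\hat\theta-\hat f=W(y-T\hat\theta)$ satisfies the normal equations
$$\langle Tg,r\rangle=\langle g,\hat\theta\rangle_{H_\theta}\quad(g\in H_\theta),\qquad \langle g,r\rangle=\langle g,\hat f\rangle_{H_f}\quad(g\in H_f).\tag{5}$$

## V. Theoretical Analysis

Fix $\alpha\ge0$, $\beta,\gamma,s_0>0$, $M\ge2$ and $0<\kappa\le1/4$. Let $\|\cdot\|_{C^a}$ be the Hölder norm on $\mathcal X$. For $a=0$ it is the supremum norm, and no continuity is required. Let $\|\cdot\|_2$ be the norm of $L_2(\mathcal X)$. Our conditions are as follows.

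**(C)** $X$ has a density with values in $[\kappa,1/\kappa]$, and $\kappa\le\pi\le1-\kappa$.

**(T)** The data follow (1) with $(\theta_0,f_0,s_0)$, and $\|\pi\|_{C^\alpha},\|f_0\|_{C^\beta},\|\theta_0\|_{C^\gamma}\le M$.

**(P)** The random scales and the triple $(\tau_\theta,\tau_f,s)$ are mutually independent under the prior $\Pi$. The triple is supported in a compact subset of $(0,\infty)^3$. For each random scale $\lambda_j$ there are $q_j\ge5d$ and $c,C>0$ such that, with $w_j(\lambda)=\lambda^d\log^{q_j}(e+\lambda)$,
$$\mathrm E_\Pi\, e^{cw_j(\lambda_j)}<\infty,\qquad \Pi(\ell\le\lambda_j\le2\ell)\ge e^{-Cw_j(\ell)}\quad(\ell\ge1).$$

For example, $\tau_\theta,\tau_f,s$ may be constants and $\lambda_j$ may have density proportional to $e^{-w_j}$. The prior does not depend on $n,\alpha,\beta$ or $\gamma$, and its support need not contain $s_0$.

Let $\mathcal P$ be the set of distributions satisfying (C) and (T). We say that the posterior has *exact exponent* $\rho$ if, for some constant $K$, both
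$$\sup_{\mathcal P}\mathrm E_0\,\Pi\big(\|\theta-\theta_0\|_2>n^{-\rho}(\log n)^{K}\mid D_n\big)=O(n^{-2})\tag{6}$$
and
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\mathrm E_0\,\Pi\big(\|\theta-\theta_0\|_2>n^{-\rho}(\log n)^{-K}\mid D_n\big)\ge\tfrac12 .\tag{7}$$

**Theorem 1.** *Let the hierarchical prior satisfy (P) with $q_\theta\ge q_f+15d$. Then the posterior has exact exponent*
$$\rho_1=\min\left\{\frac{\gamma}{2\gamma+d},\ \frac{\alpha+\beta}{2\beta+d},\ \frac{2\beta}{2\beta+d}\right\}.\tag{8}$$
*Moreover, (6) holds for $\|f-f_0\|_2$ with exponent $\varsigma/(2\varsigma+d)$, where $\varsigma=\min(\beta,\gamma)$.*

*Proof.* See Appendix B. ∎

The right side of (6) is summable, so the contraction holds almost surely. At a common noise precision, the $L_1$ distance between the joint densities is at most a constant times $\|\theta-\theta_0\|_2+\|f-f_0\|_2$. The conclusion of [1] therefore holds with a polynomially shrinking radius, and for Hölder functions that lie far outside the RKHS.

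The first term in (8) is the oracle exponent. The second is due to confounding by oscillations that $\pi$ and $f_0$ share. The third arises because the baseline prior also shrinks low frequencies, and part of what it removes is attributed to the treatment. This last effect occurs even in a randomized trial.

The next theorem shows that the condition relating the two tails cannot simply be dropped.

**Theorem 2.** *Let the hierarchical prior satisfy (P) with $q_f\ge q_\theta+15d$. Then (7) holds with $\rho=\beta/(2\beta+d)$, even if $\mathcal P$ is restricted to uniform $X$, $\pi\equiv1/2$ and $\theta_0\equiv0$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Let the averaged prior satisfy (P) with $q_\theta\ge20d$. Then the posterior has exact exponent*
$$\rho_2=\min\left\{\frac{\gamma}{2\gamma+d},\ \frac{\alpha+\beta}{d}\right\}.$$
*The lower bound (7) with $\rho=\rho_2$ remains true if (3) is replaced by $\tau_f^{-1}k_n$, for any covariance functions with $\sup_{n,x}k_n(x,x)<\infty$.*

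*Proof.* See Appendix D. ∎

As an example, take $d=6$, $\gamma=4$ and $\alpha=\beta=1$. The rougher function has exponent $1/8$. The hierarchical posterior of the CATE has exponent $1/4$, and the averaged prior attains the oracle exponent $2/7$.

## VI. Related Works

The closest results are the consistency theorems of [1], [2]. They give no rate, but they allow more general kernels and covariate distributions than we do, under different tail conditions on the hyperpriors.

Van der Vaart and van Zanten [3] proved that a Gaussian kernel with a random scale adapts to the smoothness of a single regression function. We use their description of the RKHS, and the tails in (P) are of the type they considered. The CATE rates of Alaa and van der Schaar [4] are governed by the more complex of the two outcome regressions. Recent contraction theorems for additive Gaussian processes [5] and factorial causal forests [6] also give a joint rate for the components. Van de Geer and Muro [7] obtain the oracle rate for the smoother component of an additive model by penalized least squares.

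Rice [8] showed that smoothing optimally for a nuisance function can bias the coefficient of a partially linear model. Bayesian forms of this bias for finite-dimensional parameters are studied in [9], [10]. Hahn, Murray and Carvalho [11] discuss it as regularization-induced confounding, and they recommend shrinking the effect more strongly than the baseline. To our knowledge, Theorem 1 is the first result to give its exact polynomial order for the CATE under a hierarchical Gaussian process prior.

Minimax theory for the CATE was developed by Gao and Han [12] and by Kennedy et al. [13]. It was extended to global losses by Liu and Neykov [14] and to rough designs by Hou and Li [15]. In the models of [13]–[15], which are close to ours, the oracle rate is attainable exactly when $\alpha+\beta\ge d\gamma/(2\gamma+d)$. This is also the region where $\rho_2$ is the oracle exponent, so Theorem 3 covers all of it with one prior. Undersmoothing the nuisance function, which is the idea behind (3), appears in [8] and in the two-stage estimators of Kennedy [16] and Kim [17].

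Our proofs borrow three further ideas. We locate hyperparameters by comparing marginal likelihoods as in [18], center the treatment as in [19], and use shared random bumps as in [20], [13]. The main new step is Lemma 4. It shows that the posterior choice of scale forces the residual to be nearly orthogonal to band-limited functions, at all resolutions up to nearly $n^{1/d}$ at once. This removes the need for a lower bound on $\lambda_f$, which is what self-similarity would otherwise provide.

## VII. Conclusion

We have determined the contraction exponent of the CATE in the Gaussian process model of [1], under both a hierarchical and a scale-averaged baseline prior. The powers of $\log n$ are large and have not been optimized. The theorems do not cover hyperpriors with $|q_\theta-q_f|<15d$. That case and the coverage of credible sets remain to be studied.

## Appendix A. Preliminary Lemmas

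Throughout, $n$ is large and $L=\log n$. Constants depend only on the prior and on the constants defining $\mathcal P$. We use the following notation.

- $a\lesssim b$ means $a\le Cb$, and $a\preccurlyeq b$ means $a\le L^Cb$.
- $\nu$ is a deterministic quantity that is $O(n^{-k})$ for every $k$. It may change from line to line.
- The *dyadic* numbers are $1,2,4,\dots$, and sums over $R$ run over them.
- $\|\cdot\|_*$ is the norm of $L_2(\mathbb R^d)$.
- Matrix inequalities are in the positive semidefinite order.

### A.1 Approximation

Let $B_R$ be the space of bounded functions on $\mathbb R^d$ whose Fourier transform is supported in $[-R,R]^d$. For dyadic $R$, divide $\mathcal X$ into cells of side $1/R$. For $g\in B_R$, the Bernstein and Plancherel–Pólya inequalities [21] give
$$\|D^kg\|_\infty\le R^{|k|}\|g\|_\infty,\qquad \sum_{\text{cells }Q}\sup_Qg^2\lesssim R^d\|g\|_*^2 .$$

Let $V_R$ consist of the functions that are, on each cell, polynomials of degree at most $N=\lceil L\rceil$ in each variable. These spaces are nested, and $\dim V_R\asymp R^dL^d$. Let $P_R$ be the orthogonal projection of $\mathbb R^n$ onto their value vectors. Expansion in Legendre polynomials gives
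$$\sup_Qu^2\le(N+1)^{2d}R^d\int_Qu^2\qquad(u\in V_R).\tag{9}$$

Suppose $\|g\|_{C^a}\lesssim1$, and extend $g$ to $\mathbb R^d$ with comparable norm and support in a fixed compact set. Let $g^R\in B_R$ be its convolution with $R^d\psi(R\,\cdot)$. Here $\psi\in B_1$ is a Schwartz function with integral one and all other moments zero. Put $g^{[1]}=g^1$, and $g^{[R]}=g^R-g^{R/2}$ for $R\ge2$. By Taylor's formula, in both the supremum norm and $\|\cdot\|_*$,
$$\|g^R\|\lesssim1,\qquad \|g-g^R\|+\|g^{[R]}\|\lesssim R^{-a}.\tag{10}$$

We regard the RKHS $H$ of a kernel (2) with scale $\lambda$ as a space of functions on $\mathbb R^d$. Its norm satisfies $\|g\|_H^2\asymp\lambda^d\int|\mathcal Fg(\omega)|^2e^{\|\omega\|^2/(4\lambda^2)}d\omega$, where $\mathcal F$ is the Fourier transform [3]. Hence
$$\|g\|_H^2\lesssim\lambda^d\|g\|_*^2\qquad(g\in B_\lambda).\tag{11}$$

We say that $g$ has *order* $R\ge1$ if it is within $\nu$, uniformly on $\mathcal X$, of some $g^\circ\in B_{RL}$ with $\|g^\circ\|_\infty\le n$. Every $g$ with $\|g\|_H\lesssim\sqrt n$ has order $\lambda\vee1$. To see this, truncate $\mathcal Fg$ to $[-\lambda L,\lambda L]^d$. By Cauchy–Schwarz, the truncated function is bounded by $C\|g\|_H$ and the remainder by $Ce^{-cL^2}\|g\|_H$.

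**Lemma 1.** *Let $g$ have order $R$. Then, uniformly on $\mathcal X$,*

*(a) $g$ is within $\nu$ of $V_{R'}$ for every dyadic $R'\ge RL$;*

*(b) $g$ is within $\nu$ of some $G\in B_{CRL^5}$ with $\|G\|_*\lesssim L^d\|g\|_2+\nu$.*

*Proof.* Take the smallest such $R'$, and put $\delta=1/(R'L^2)$. Let $Q^+$ be the cell $Q$ enlarged by $2\delta$ on every side. Let $u_Q$ be the Taylor polynomial of $g^\circ$ of degree $N$ at the center of $Q$. Bernstein's inequality gives
$$\sup_{Q^+}|g^\circ-u_Q|\le n(2d)^{N+1}/(N+1)!=\nu,$$
which proves (a).

For (b), let $k$ be the probability density proportional to
$$\prod_{i=1}^d\left\{\frac{\sin(2x_i/\delta)}{2x_i/\delta}\right\}^{2\lceil L^2\rceil}.$$
It belongs to $B_{CRL^5}$, and its mass outside $[-\delta,\delta]^d$ is $O(L4^{-L^2})=\nu$. Let $\chi=k*1_{[-\delta,1+\delta]^d}$ and $G=g^\circ\chi$. Then $0\le\chi\le1$, $\chi\ge1-\nu$ on $\mathcal X$, and the integral of $\chi$ outside $[-2\delta,1+2\delta]^d$ is at most $\nu$. Thus $G$ approximates $g$, and
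$$\|G\|_*^2\le2\sum_Q\int_{Q^+}u_Q^2+\nu .$$

By the extremal property of Chebyshev polynomials, enlarging an interval by a fraction $O(N^{-2})$ multiplies the supremum of a polynomial of degree $N$ by at most a constant. Applying this in each variable and then using (9), we get $\int_{Q^+}u_Q^2\lesssim L^{2d}\int_Qu_Q^2$. Summing over $Q$ proves (b). ∎

Let $\Gamma$ be the Gram matrix of $H$, and let $R\ge(\lambda\vee1)L$ be dyadic. If $P_Rz=0$, then Lemma 1(a) gives $\langle z,\Gamma z\rangle=\sup_{\|g\|_H\le1}\langle z,g\rangle^2\le\nu|z|^2$. Since $\|\Gamma\|\lesssim n$, it follows that
$$\Gamma\le CnP_R+\nu I.\tag{12}$$

### A.2 An event of high probability

Let $\bar R$ be the largest dyadic number with $\bar R^d\le nL^{-5d}$. Let $\ell_0\ge\ell_1$ be the smallest dyadic numbers above $n^{1/(2\varsigma+d)}$ and $n^{1/(2\gamma+d)}$, respectively. Put
$$\theta_*=\theta_0^{\ell_1},\qquad f_*=f_0^{\ell_0},\qquad \pi_*=\pi^{\ell_0},\qquad \xi=T-\pi .$$
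Let $\tilde P_R$ be the projection of $\mathbb R^n$ onto $TV_R+V_R+\mathrm{span}\{T\theta_0+f_0\}$.

Suppose $z$ has independent centered coordinates with bounded sub-Gaussian norms. For a fixed matrix $A$, the Hanson–Wright inequality [22] gives
$$\Pr(|Az|>L\|A\|_{\rm F})\le2e^{-cL^2}=\nu.\tag{13}$$
We often apply (13) conditionally. The matrix $W$ is $O(n)$-Lipschitz in $(\lambda_f,s/\tau_f)$. A union bound over a grid of polynomial size therefore makes the resulting bounds uniform over all $\eta$ with $\lambda_f\le n$.

**Lemma 2.** *With probability $1-\nu$, the following statements hold. In (b)–(e), $R\le\bar R$ is dyadic and $u,u'\in V_R$ are arbitrary.*

*(a) $|y|^2+|\varepsilon|^2\lesssim n$, and $|\tilde P_R\varepsilon|^2\lesssim R^dL^{d+2}$ for every dyadic $R$.*

*(b) $|Tu|^2\asymp|(1-T)u|^2\asymp n\|u\|_2^2$. Consequently, $|Tu+u'|^2\gtrsim n(\|u\|_2^2+\|u'\|_2^2)$, each cell contains $O(nR^{-d})$ points, and $|g|^2\lesssim n\|g\|_*^2$ for $g\in B_R$.*

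*(c) $|\langle\xi u,u'\rangle|\preccurlyeq(nR^d)^{1/2}\|u\|_2\|u'\|_2$.*

*(d) $|P_Rz|^2\lesssim R^dL^{d+2}$ for $z=(T-\pi_*)\varepsilon+\xi(f_0-f_*)$.*

*(e) Under the averaged prior, $|P_R(TW\varepsilon+\xi Wf_0)|^2\lesssim R^dL^{2d+2}$ for all $\eta$.*

*Proof.* Parts (a) and (d) follow from a chi-square tail bound and (13). For $R>n$, the second claim in (a) follows from the first.

For (b), we use the matrix Chernoff inequality [23]. Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$, and suppose the mean of the sum has spectrum in $[\mu,\mu']$. Then the sum has spectrum in $[\mu/2,2\mu']$, except with probability $2ke^{-\mu/(8b)}$. Apply this in each cell and each treatment group to the Gram matrix of an $L_2$-orthonormal basis. Here $\mu,\mu'\asymp n$, and $b\lesssim R^dL^{2d}$ by (9), so $\mu/b\gtrsim L^{3d}$. The three consequences follow, respectively, by splitting the sample by treatment, by taking $u$ to be the indicator of a cell, and from the Plancherel–Pólya inequality.

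In the same basis, the form in (c) is block diagonal, with blocks of size $(N+1)^d$. Given the covariates, each entry is a sum of $O(nR^{-d})$ independent centered terms of size $\preccurlyeq R^d$. Hoeffding's inequality gives (c).

For (e), (9) and (b) give $(P_R)_{ii}=\sup_uu(X_i)^2/|u|^2\lesssim R^dL^{2d}/n$. Since $|Wf_0|^2\lesssim n$, we obtain $\|P_R\,\mathrm{diag}(Wf_0)\|_{\rm F}^2\lesssim R^dL^{2d}$. Also $\|P_RTW\|_{\rm F}^2\le\dim V_R$. Now apply (13) to $\xi$ and to $\varepsilon$. ∎

From now on we work on this event. Since $F(\eta)\le|y|^2\lesssim n$, the function $\hat\theta$ has order $\lambda_\theta\vee1$. Under the hierarchical prior, $\hat f$ has order $\lambda_f\vee1$.

### A.3 The posterior of the scales

Let $J$ be a nonempty set of indices of random scales. Let $F_{J,\ell}(\eta)$ be the supremum of $F$ when the $\lambda_j$, $j\in J$, range over $[\ell,2\ell]$ and the other hyperparameters are held fixed. Lemmas 3, 4 and 6 apply to all the priors in Theorems 1–3, subject to their stated hypotheses.

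**Lemma 3.** *There are $c,C>0$ such that, with posterior probability $1-\nu$, for every $J$ and every dyadic $\ell\le n^2$,*
$$F(\eta)+c\sum_{j\in J}w_j(\lambda_j)\le F_{J,\ell}(\eta)+C\ell^d\sum_{j\in J}L^{q_j}.\tag{14}$$

*Proof.* Condition on the other hyperparameters. Let $\Sigma_0$ be $\Sigma$ with the terms indexed by $J$ deleted, so that $\det\Sigma\ge\det\Sigma_0$ always. If the scales in $J$ lie in $[\ell,2\ell]$, then (12) gives
$$\log\det\Sigma\le\log\det\Sigma_0+C'\ell^dL^{2d+1}.$$
Restrict the denominator of Bayes' formula to these scales and use (P). The posterior probability that (14) fails is then at most
$$\exp\Big\{\big(C''-\tfrac{sC}{2}\big)\ell^d\sum_{j\in J}L^{q_j}\Big\}\prod_{j\in J}\mathrm E_\Pi\, e^{scw_j(\lambda_j)/2}.$$
This is $\nu$ when $c$ is small and $C$ is large. There are only $O(L)$ pairs $(J,\ell)$. ∎

We call $\eta$ *typical* if it satisfies all the inequalities (14). We bound $F_{J,\ell}$ by evaluating (4) at a chosen pair of functions, which we call the *competitor*.

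Take $J=\{\theta\}$. With $\ell=1$ and competitor $(0,0)$ we obtain $w_\theta(\lambda_\theta)\lesssim n$, and so
$$\lambda_\theta^d\lesssim nL^{-q_\theta}.\tag{15}$$
Next let $(\theta',\ell)$ be $(0,1)$ or $(\theta_*,\ell_1)$, and put $h=\hat\theta-\theta'$. The competitor $(\theta',\hat f)$ has residual $r+Th$. Therefore (11) and (14) give
$$cw_\theta(\lambda_\theta)\le2\langle Th,r\rangle+|Th|^2+C\ell^dL^{q_\theta}.\tag{16}$$

**Lemma 4.** *Let $\eta$ be typical and let $\lambda_j\le\bar R$ be a random scale. Put $(\hat g,A)=(\hat\theta,T)$ if $j=\theta$, and $(\hat g,A)=(\hat f,I)$ if $j=f$. Suppose $\|\hat g\|_2\lesssim1$. Then, for all $1\le R\le\bar R$ and $g\in B_R$,*
$$|\langle Ag,r\rangle|\lesssim L^{(q_j+5d)/2}\big\{(nR^d)^{1/2}+\lambda_j^d\big\}\|g\|_*.\tag{17}$$

*Proof.* We may assume $\|g\|_*=1$. Suppose first that $R\ge\lambda_j$. By Lemma 1(b), $\hat g$ is within $\nu$ of some $G\in B_{CRL^5}$ with $\|G\|_*\lesssim L^d$. Let $\ell$ be the smallest dyadic number above $CRL^5$. Then $\ell^d\lesssim n$.

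Apply (14) with $J=\{j\}$. As competitor, replace $\hat g$ by $G+ag$, where $|a|\le n$, and keep the other function. The new residual is $r-aAg$, up to $\nu$. By (11), the new squared RKHS norm is $\lesssim\ell^d(L^{2d}+a^2)$. Since $|g|^2\lesssim n$, we obtain
$$\|\hat g\|_{H_j}^2+2a\langle Ag,r\rangle\le C(na^2+\ell^dL^{q_j}).$$
The choices $a=\pm(\ell^dL^{q_j}/n)^{1/2}$ give (17).

Now suppose $R<\lambda_j$. The last display, with $\lambda_j$ in place of $R$ and $a=0$, gives $\|\hat g\|_{H_j}^2\lesssim\lambda_j^dL^{q_j+5d}$. By (5) and (11),
$$|\langle Ag,r\rangle|\le\|g\|_{H_j}\|\hat g\|_{H_j}\lesssim\lambda_j^dL^{(q_j+5d)/2}.\qquad∎$$

### A.4 The posterior spread

**Lemma 5.** *Consider the hierarchical or the averaged prior, and let every random scale be at most $\bar R/L$.*

*(a) $|Tu|_W^2\gtrsim nL^{-6d}\|u\|_2^2$ for all $u\in V_{\bar R}$.*

*(b) Given $\eta$, $\|\theta-\hat\theta\|_2^2\preccurlyeq(\lambda_\theta\vee1)^d/n$ with posterior probability $1-\nu$. Under the hierarchical prior, the same holds for $f$ with $\lambda_f$.*

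*Proof.* (a) We claim that $I+\Psi\le CL^{6d}I+CnP_{\bar R}$. For the hierarchical prior this follows from (12). For (3), the bound (12) handles the terms with $2^k\le\bar R/L$. For each remaining term, group the observations by cells of side $1/\bar R$. The row sums of its unweighted Gram matrix are then $\lesssim n\bar R^{-d}L^d\lesssim L^{6d}$. The weights are summable, so the claim follows.

Thus $W\ge cL^{-6d}(I-P_{\bar R})$, and Lemma 2(b) gives (a).

(b) Let $Z=\theta-\hat\theta$, and let $R$ be the smallest dyadic number with $R\ge(\lambda_\theta\vee1)L$. Let $\mathcal Q$ be the $L_2$ projection onto $V_R$. By (9), $\|\mathcal Qg\|_\infty\lesssim L^d\|g\|_\infty$. Hence, by Lemma 1(a), each functional $g\mapsto(g-\mathcal Qg)(x)$ has norm at most $\nu$ on $H_\theta$. Gaussian conditioning reduces variances, so the posterior variance of $(Z-\mathcal QZ)(x)$ is at most $\nu$ for all $x$.

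After $f$ is integrated out, $W^{1/2}y$ equals $W^{1/2}T\theta$ plus $\mathcal N(0,s^{-1}I)$ noise. So $W^{1/2}TZ$ has posterior covariance at most $s^{-1}I$. It follows that $W^{1/2}T\mathcal QZ$ has covariance at most $CI$, and this vector lies in a space of dimension at most $\dim V_R$. By (a),
$$\mathrm E\big[\|Z\|_2^2\mid D_n,\eta\big]\preccurlyeq R^d/n.$$
The tail bound follows from (13), applied to the Karhunen–Loève expansion of $Z$. For $f$, use the control observations, with $1-T$ in place of $W^{1/2}T$. ∎

## Appendix B. Proof of Theorem 1

### B.1 A preliminary rate

Let $\eta$ be typical. Put
$$v=T(\hat\theta-\theta_0)+\hat f-f_0,\qquad b=T(\theta_0-\theta_*)+f_0-f_* .$$
Then $r=\varepsilon-v$, and $|b|^2\lesssim\ell_0^d$ by (10). For any $\bar\lambda\ge\max(\lambda_\theta,\lambda_f,1)$, the vector $v$ is within $\nu$ of the range of $\tilde P_R$ for some $R\asymp\bar\lambda L$. By Lemma 2(a),
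$$F(\eta)\ge|\varepsilon-v|^2\ge|\varepsilon|^2+\tfrac12|v|^2-C\bar\lambda^dL^{2d+2}.\tag{18}$$

Take $\bar\lambda=\max(\lambda_\theta,\lambda_f,\ell_0)$. The vector $b$ is within $\nu$ of the same range, so $|\varepsilon+b|^2\le|\varepsilon|^2+C\bar\lambda^dL^{2d+2}$. Use (14) with $J=\{\theta,f\}$, $\ell=\ell_0$ and competitor $(\theta_*,f_*)$. This gives
$$|v|^2+w_\theta(\lambda_\theta)+w_f(\lambda_f)\lesssim\bar\lambda^dL^{2d+2}+\ell_0^dL^{q_\theta}.$$
If $\bar\lambda>\ell_0$, then $w_\theta(\lambda_\theta)+w_f(\lambda_f)\gtrsim\bar\lambda^dL^{5d}$, which absorbs the first term on the right. In either case $\bar\lambda^d+|v|^2\lesssim\ell_0^dL^{q_\theta}$. In particular, $\bar\lambda$ is smaller than $\bar R$ by a power of $n$.

Applying Lemma 2(b) to $v+b=T(\hat\theta-\theta_*)+\hat f-f_*$, we conclude that
$$\bar\lambda^d+|v|^2+n\|\hat\theta-\theta_*\|_2^2+n\|\hat f-f_*\|_2^2\lesssim\ell_0^dL^{q_\theta}.\tag{19}$$
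Together with (10) and Lemma 5(b), this proves the assertion about $f$. It also verifies the hypotheses of Lemma 4 for both functions.

### B.2 The upper bound

Put
$$h=\hat\theta-\theta_*,\qquad \Lambda=\max(\lambda_\theta,\ell_1),\qquad S=1+\sqrt n\,\|h\|_2,$$
and
$$D=\ell_1^d+\ell_0^{d-2\alpha}+\ell_0^{2d}/n\asymp n^{1-2\rho_1}.$$
The function $h$ has order $\Lambda$. Lemmas 1(a) and 2(b) give $|h|\lesssim S$ and
$$\langle\xi h,Th\rangle=\sum_iT_i\{1-\pi(X_i)\}h(X_i)^2\ge\kappa|Th|^2\ge cS^2-C.$$
Write $T=\pi_*+(\pi-\pi_*)+\xi$ and $r=\varepsilon-v$. With $z$ as in Lemma 2(d), this yields the identity
$$\begin{aligned}\langle Th,r\rangle+\langle\xi h,Th\rangle={}&\langle\pi_*h,r\rangle+\langle h,z\rangle-\langle(\pi-\pi_*)h,v\rangle\\&-\langle\xi h,\hat f-f_*\rangle-\langle\xi h,T(\theta_*-\theta_0)\rangle.\end{aligned}\tag{20}$$
By Lemma 2(c) and (d), (10) and (19), the last four terms satisfy
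$$|\langle h,z\rangle|\lesssim S\Lambda^{d/2}L^{d+1},\qquad |\langle(\pi-\pi_*)h,v\rangle|\preccurlyeq S\ell_0^{d/2-\alpha},$$
$$|\langle\xi h,\hat f-f_*\rangle|\preccurlyeq S\ell_0^d/\sqrt n,\qquad |\langle\xi h,T(\theta_*-\theta_0)\rangle|\lesssim S\ell_1^{d/2}.$$

For the first term, Lemma 1(b) lets us replace $h$ by $G\in B_{C\Lambda L^5}$ with $\|G\|_*\lesssim L^dS/\sqrt n$. We have $\pi_*G=\sum_{R\le\ell_0}\pi^{[R]}G$. The summand with index $R$ belongs to $B_{R+C\Lambda L^5}$ and has norm $\lesssim R^{-\alpha}\|G\|_*$. Lemma 4 with $j=f$ therefore gives
$$|\langle\pi_*h,r\rangle|\lesssim SL^{d+(q_f+5d)/2}\sum_{R\le\ell_0}R^{-\alpha}\Big(R^{d/2}+\Lambda^{d/2}L^{5d/2}+\frac{\lambda_f^d}{\sqrt n}\Big).$$
The sum has $O(L)$ terms, and $\lambda_f^d\preccurlyeq\ell_0^d$ by (19). Combining these bounds in (20), we obtain
$$\big|\langle Th,r\rangle+\langle\xi h,Th\rangle\big|\lesssim SE,\qquad E^2:=\Lambda^dL^{q_f+12d+2}+L^{C_0}D,\tag{21}$$
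for a large constant $C_0$. The essential point is that the power of $L$ multiplying $\Lambda^d$ does not involve $q_\theta$.

Next we bound $\langle Th,r\rangle$ from below. If $\lambda_\theta\ge\ell_1$, then (5) and (11) give
$$\langle Th,r\rangle=\langle\hat\theta-\theta_*,\hat\theta\rangle_{H_\theta}\ge-\tfrac14\|\theta_*\|_{H_\theta}^2\ge-C\Lambda^d.$$
If $\lambda_\theta<\ell_1$, then Lemma 4 with $j=\theta$ and $g=G$ gives $|\langle Th,r\rangle|\preccurlyeq S\ell_1^{d/2}$. After increasing $C_0$, both cases give $-\langle Th,r\rangle\le C(SE+E^2)$. Now (21) implies $S^2\lesssim SE+E^2$, that is, $S\lesssim E$.

It remains to bound $\Lambda$. Since $\langle\xi h,Th\rangle\ge0$, (21) also gives $\langle Th,r\rangle\le CE^2$. Hence (16) yields $w_\theta(\lambda_\theta)\lesssim E^2$. If $\lambda_\theta\ge\ell_1$, this reads
$$\Lambda^dL^{q_\theta}\lesssim\Lambda^dL^{q_f+12d+2}+L^{C_0}D.$$
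Because $q_\theta\ge q_f+15d>q_f+12d+2$, we get $\Lambda^d\preccurlyeq D$. If $\lambda_\theta<\ell_1$, then $\Lambda^d\le D$ directly.

Consequently $S^2\preccurlyeq D$, and
$$\|\hat\theta-\theta_0\|_2\le S/\sqrt n+C\ell_1^{-\gamma}\preccurlyeq n^{-\rho_1}.$$
By Lemma 5(b), also $\|\theta-\hat\theta\|_2\preccurlyeq n^{-\rho_1}$ with posterior probability $1-\nu$. All exceptional probabilities are $\nu$ uniformly over $\mathcal P$, which proves (6).

### B.3 Tools for the lower bounds

A draw from the posterior is a randomized estimator. Take uniform $X$, $\pi\equiv1/2$ and $f_0=0$. The usual Fano argument for regression [24, Sec. 2.6] shows that, for a small $c>0$ and some $\theta_0$ in the Hölder ball, any such estimator has $L_2$ error above $cn^{-\gamma/(2\gamma+d)}$ with probability at least $1/2$. So (7) always holds with the oracle exponent.

In all remaining cases we take uniform $X$ and $\theta_0=0$. Given $\eta$, symmetry shows that $\int(\theta-\hat\theta)\hat\theta\ge0$ with posterior probability at least $1/2$. On that event $\|\theta\|_2\ge\|\hat\theta\|_2$. To prove (7), it therefore suffices to show that, with probability tending to one, $n^{-\rho}\preccurlyeq\|\hat\theta\|_2$ for all typical $\eta$.

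**Lemma 6.** *Let $q_\theta\ge20d$, let $\eta$ be typical, and let $\|g\|_{C^d}\lesssim1$. Then*
$$|\langle Tg,Wy\rangle|\preccurlyeq\sqrt n+n\|\hat\theta\|_2.$$

*Proof.* The left side is $O(n)$, so we may assume $\|\hat\theta\|_2\le1$. Put $\lambda=\lambda_\theta\vee1$ and $S=1+\sqrt n\|\hat\theta\|_2$. By (15), $\lambda L^5=o(\bar R)$.

Lemmas 1(b) and 4 give $|\langle T\hat\theta,r\rangle|\preccurlyeq S\lambda^{d/2}$. Then (16) with $\theta'=0$ gives $\lambda^d\preccurlyeq S\lambda^{d/2}+S^2$. Hence $\lambda^d\preccurlyeq S^2\lesssim\sqrt nS$.

Write $g=\sum_{R\le\bar R}g^{[R]}+(g-g^{\bar R})$. Lemma 4, (10) and $|r|\lesssim\sqrt n$ give
$$|\langle Tg,r\rangle|\preccurlyeq\sqrt n+\lambda^d+n\bar R^{-d}\preccurlyeq\sqrt nS.$$
Finally, $Wy=r+WT\hat\theta$ and $|\langle Tg,WT\hat\theta\rangle|\lesssim\sqrt nS$. ∎

Fix a smooth nonzero function $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)^d$. For dyadic $R$, let $\varphi_Q$ be its copy rescaled to the cell $Q$. Put $\zeta=\sum_Q\sigma_Q\varphi_Q$, where the $\sigma_Q$ are independent fair signs. Choose $c_0\le1/4$ so small that $\|c_0R^{-a}\zeta\|_{C^a}\le1$ for $a=\alpha,\beta$.

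The value vector of $\zeta$ is $A_0\sigma$ for a matrix $A_0$ with orthogonal columns. Thus $\|A_0\|^2\le m$, where $m$ is the largest number of observations in a cell. For a projection $P$ that does not depend on the signs, $\mathrm E_\sigma|P\zeta|^2\le m\,\mathrm{rank}\,P$. By the law of large numbers, $|\zeta|^2\asymp n$ with probability tending to one. A lower bound that holds on average over the signs holds for some choice of them.

Consider in particular
$$f_0=c_0R^{-\beta}\zeta,\qquad \pi=\tfrac12+c_0R^{-\alpha}\zeta.\tag{22}$$
Then
$$\langle T,Wy\rangle=c_0^2R^{-\alpha-\beta}|\zeta|_W^2+\tfrac12c_0R^{-\beta}\langle1,W\zeta\rangle+\langle\xi,Wf_0\rangle+\langle T,W\varepsilon\rangle.$$
Suppose $mR^{-2\beta}\lesssim1$. Applying (13) to $\sigma$, $\xi$ and $\varepsilon$ in turn shows that the last three terms are $O(L\sqrt n)$, uniformly in $\eta$ as described after (13). Lemma 6 with $g=1$ then gives
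$$R^{-\alpha-\beta}|\zeta|_W^2\preccurlyeq\sqrt n+n\|\hat\theta\|_2.\tag{23}$$

### B.4 The lower bound

We may assume $\rho_1<\gamma/(2\gamma+d)$. Then $\beta<\gamma$, $\ell_0\asymp n^{1/(2\beta+d)}$ and $\rho_1<1/2$.

*Case $\alpha\le\beta$.* Use (22) with $R^d\asymp\ell_0^dL^{q_\theta+2d+1}$. Then $m\lesssim nR^{-d}$, and so $mR^{-2\beta}\lesssim1$.

By (19) and (12), there is a deterministic dyadic $R'$ with $\dim V_{R'}\lesssim\ell_0^dL^{q_\theta+2d}$ such that $W\ge\frac12(I-P_{R'})$ for all typical $\eta$. Since $\mathrm E_\sigma|P_{R'}\zeta|^2\lesssim n/L$, with probability tending to one we have $|\zeta|_W^2\gtrsim n$ for all typical $\eta$. As $\rho_1<1/2$, (23) gives
$$n^{-(\alpha+\beta)/(2\beta+d)}\preccurlyeq\|\hat\theta\|_2.$$

*Case $\alpha>\beta$.* Take $\pi\equiv1/2$ and $f_0=1+c_0R^{-\beta}\zeta$, where $R^{-\beta}\asymp L^{q_\theta}\ell_0^{-\beta}$. Let $R'\asymp R/L$ be the largest dyadic number with $\dim V_{R'}\le R^d/2$.

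On average over the signs, the $L_2$ projection of $\zeta$ onto $V_{R'}$ has squared norm at most $\|\zeta\|_2^2/2$. Fix signs for which this bound holds. Then the $L_2$ distance from $f_0$ to $V_{R'}$ is $\gtrsim R^{-\beta}$. On the other hand, (19) gives
$$\|\hat f-f_0\|_2\lesssim L^{q_\theta/2}\ell_0^{-\beta}=o(R^{-\beta}).$$
By Lemma 1(a), every typical $\eta$ must satisfy $\lambda_fL>R'$. Thus $\ell_0\preccurlyeq\lambda_f$.

Now let
$$g(x)=\lambda_f^d\int e^{-\lambda_f^2\|x-x'\|^2}\varphi(x')\,dx'.$$
This function has bounded $C^d$ norm and is Lipschitz in $\lambda_f\ge1$. By (5), the reproducing property and $\|\hat f-1\|_2\to0$,
$$\langle g,r\rangle=\langle g,\hat f\rangle_{H_f}=\frac{\tau_f}{s}\lambda_f^d\int\varphi\hat f\gtrsim\lambda_f^d.$$
Since $T=\frac12+\xi$, we also have
$$\langle g,r\rangle=2\langle Tg,Wy\rangle-2\langle\xi g,Wy\rangle-\langle g,WT\hat\theta\rangle.$$
Lemma 6 bounds the first term on the right. The vector $\xi$ is independent of the covariates and of $y=f_0+\varepsilon$, so (13) and a grid show that the second term is $O(L\sqrt n)$ uniformly in $\eta$. The third term is $O(n\|\hat\theta\|_2+\nu)$. Therefore
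$$\ell_0^d\preccurlyeq\sqrt n+n\|\hat\theta\|_2.$$
Here $\ell_0^d/n\asymp n^{-2\beta/(2\beta+d)}=n^{-\rho_1}$ and $\rho_1<1/2$, which completes the proof. ∎

## Appendix C. Proof of Theorem 2

Take uniform $X$, $\pi\equiv1/2$, $\theta_0=0$ and $f_0=c_0R^{-\beta}\zeta$, where $nR^{-2\beta}\asymp R^dL^{q_\theta+10d}$.

Use (14) with $J=\{\theta,f\}$, $\ell=1$ and competitor $(0,0)$. By Lemma 2(a), $|y|^2\le|\varepsilon|^2+CnR^{-2\beta}$. Combine this with (18) for $\bar\lambda=\max(\lambda_\theta,\lambda_f,R)$, and absorb the term in $\bar\lambda$ as in Appendix B.1. We obtain
$$|v|^2+w_\theta(\lambda_\theta)+w_f(\lambda_f)\lesssim nR^{-2\beta}.$$
Thus $\lambda_\theta^d\lesssim R^dL^{10d}$ and $\lambda_f^d\lesssim R^dL^{-5d}$. By Lemma 2(b), $\|\hat\theta\|_2\lesssim1$ and $|\hat f|\lesssim\sqrt nR^{-\beta}$.

Moreover, $\hat f$ is within $\nu$ of a deterministic space $V_{R'}$ of dimension $\lesssim R^dL^{-3d}$. The treatments are independent of the signs, so $\mathrm E_\sigma|P_{R'}T\zeta|^2\le m\dim V_{R'}=o(n)$. Hence $\langle T\zeta,\hat f\rangle=o_P(nR^{-\beta})$. This and the following estimates are uniform over typical $\eta$.

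Extend $\zeta$ by zero, and let $g=\zeta^{RL}$. Since $\zeta$ is $O(R)$-Lipschitz, $\|g-\zeta\|_\infty\lesssim1/L$. Also $\|g\|_*\lesssim1$. Lemma 4 gives
$$|\langle Tg,r\rangle|\lesssim(nR^dL^{q_\theta+6d})^{1/2}=o(nR^{-\beta}).$$
In addition, $\langle Tg,\varepsilon\rangle=O_P(\sqrt n)$ and $|\langle T(\zeta-g),v\rangle|\lesssim nR^{-\beta}/L$. Since $v=\varepsilon-r$, it follows that $\langle T\zeta,v\rangle=o_P(nR^{-\beta})$.

But $v=T\hat\theta+\hat f-f_0$, and $\langle T\zeta,f_0\rangle=c_0R^{-\beta}|T\zeta|^2\gtrsim nR^{-\beta}$ with probability tending to one. So $\langle T\zeta,\hat\theta\rangle\gtrsim nR^{-\beta}$, which implies
$$\|\hat\theta\|_2\gtrsim R^{-\beta}\gtrsim n^{-\beta/(2\beta+d)}.$$
The symmetry argument of Appendix B.3 finishes the proof. ∎

## Appendix D. Proof of Theorem 3

### D.1 The upper bound

Let $\eta$ be typical, and define $h,\Lambda,S$ and $G$ as in Appendix B.2. By (15), $\Lambda L^5=o(\bar R)$.

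Use (14) with $J=\{\theta\}$ and $\ell=\ell_1$, and evaluate the second form of (4) at $\theta_*$. This gives
$$|Th|_W^2+cw_\theta(\lambda_\theta)\le2\langle Th,W(y-T\theta_*)\rangle+C\ell_1^dL^{q_\theta}.\tag{24}$$
The inner product equals
$$\langle h,TW\varepsilon+\xi Wf_0\rangle+\langle Th,WT(\theta_0-\theta_*)\rangle+\langle\pi h,Wf_0\rangle.$$
By Lemma 2(e), the first term is $\lesssim S(\Lambda^dL^{3d+2})^{1/2}$. By (10), the second is $\lesssim S\ell_1^{d/2}$.

For the third term, note that $|g|_W^2=\min_f\{|g-f|^2+\|f\|_{H_f}^2\}$, so $|g|_W\le\min(|g|,\|g\|_{H_f})$. Let $g\in B_R$ with $1\le R\le n^2$. Applying (11) to a summand of (3) with $R\le2^k\le2R$, we get $|g|_W\preccurlyeq R^{d/2}\|g\|_*$.

Decompose $f_0$ and $\pi$ into the pieces of (10), up to a dyadic level of order $n^{1/d}$. Apply the last bound to $f_0^{[R]}$ and $\pi^{[R]}G$, and use the Euclidean norm for the remainders. This yields
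$$|f_0|_W\preccurlyeq1+n^{1/2-\beta/d},\qquad |\pi h|_W\preccurlyeq\frac S{\sqrt n}\big(\Lambda^{d/2}+n^{1/2-\alpha/d}\big).$$
In the product of these bounds, $\Lambda^{d/2}$ is multiplied by $n^{-1/2}+n^{-\beta/d}$, which absorbs every power of $L$. So the inner product in (24) is $\lesssim SE$, where now
$$E^2=\Lambda^dL^{3d+2}+L^{C_0}n^{1-2\rho_2}.$$

By Lemma 5(a), $|Th|_W^2\ge cL^{-6d}S^2-C$. Hence (24) and Young's inequality give
$$L^{-6d}S^2+w_\theta(\lambda_\theta)\lesssim L^{6d}E^2.$$
Since $q_\theta\ge20d>9d+2$, we conclude as in Appendix B.2 that $\Lambda^d+S^2\preccurlyeq n^{1-2\rho_2}$. Lemma 5(b) now proves (6).

### D.2 The lower bound

Let $f$ have covariance $\tau_f^{-1}k_n$; this includes (3). By Appendix B.3, we may assume $(\alpha+\beta)/d<\gamma/(2\gamma+d)$. Use (22) with $R^d\asymp nL$. With probability tending to one, $m\le L^2$ and only $o(n)$ pairs of observations share a cell. In particular, $mR^{-2\beta}\lesssim1$.

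Let $\Gamma$ be the Gram matrix of $k_n$, and let $W_0=(I+\Gamma)^{-1}$. Then $W\ge cW_0$ for all $\eta$. The entries of $W_0$ satisfy
$$(W_0)_{ii}\ge(1+\Gamma_{ii})^{-1}\ge c,\qquad |(W_0)_{ij}|\le1.$$
Only pairs in the same cell contribute to the mean over the signs, so
$$\mathrm E_\sigma\langle\zeta,W_0\zeta\rangle\ge c|\zeta|^2-o(n)\gtrsim n.$$
The variance over the signs is at most $2\|A_0^\top W_0A_0\|_{\rm F}^2\le2nm^2=o(n^2)$. By Chebyshev's inequality, with probability tending to one, $|\zeta|_W^2\gtrsim n$ for all $\eta$.

Since $(\alpha+\beta)/d<1/2$, (23) gives $n^{-(\alpha+\beta)/d}\preccurlyeq\|\hat\theta\|_2$ for all typical $\eta$. This proves (7). ∎
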